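\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bk}{\boldsymbol\kappa}
\newcommand{\bb}{\mathbf b}
\newcommand{\Ct}{\widetilde C_{\theta,L,K}}

\title{Short Proofs for Gaussian Differential Ensembles\\
and Their Spectral Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint inference on a Gaussian curve, its derivatives, and its integrals
requires their joint law and an accurate finite-rank approximation of it.
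Jensen and Hoffmann (2026) prove one theorem for each purpose. We give shorter,
self-contained proofs of both. The existing proof of the approximation theorem
splits the finite-rank covariance into a Riemann sum and an alternating
reflected sum, which need different estimates. We remove the split. At a common
frequency, two consecutive Dirichlet modes add up to the exact Fourier
integrand, so a single trapezoidal estimate bounds the error in every
derivative block. The resulting constant is explicit and less than half of that
given by the earlier argument, and its numerical factor is optimal. For the
construction theorem, we treat the process as a differentiable curve in a
Gaussian Hilbert space and obtain all means and covariances from one identity.
\end{abstract}

\section{Introduction}

Measurements of a curve are often used to answer questions about its slope, its
curvature, or its accumulated value. A Gaussian process model can answer these
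questions together, because differentiation and integration are linear.
\citet{JH} call the resulting collection of processes a differential ensemble.
The observed level is its anchor, and the integral levels carry Gaussian
integration constants.

Two theorems support this model. The first identifies the joint law of the
ensemble. The second bounds the error in the derivative covariances when a
stationary anchor is replaced by $K$ Dirichlet eigenfunctions on $[-L,L]$, as in
the Hilbert space Gaussian process (HSGP) method of \citet{SS}. The bound is a
term of order $1/L$ plus a spectral tail.

The difficulty in the second theorem is that the exact covariance is stationary,
while no individual mode is. The known proof writes the contribution of each
mode as a function of $s-t$ plus a reflected function of $s+t$. It compares the
first parts with an integral and then shows, by a separate cancellation
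argument, that the reflected parts have a small sum. This paper avoids the
decomposition. The modes alternate between cosines and sines, and the identity
$\cos x\cos y+\sin x\sin y=\cos(x-y)$ restores stationarity as soon as two
neighbors are evaluated at the same frequency. The only thing left to estimate
is the cost of moving them there.

Our contributions are the following.
\begin{enumerate}[label=(\arabic*)]
\item We prove the approximation theorem \citep[Theorem~2]{JH} from one
inequality on a frequency cell. No reflected term appears, and the parity of $K$
plays no role.
\item The same inequality gives an explicit constant with an optimal numerical
factor.
\item We prove the construction theorem \citep[Theorem~1]{JH} without separating
its covariance blocks into cases. The existence of the mean-square derivatives
is proved along the way.
\end{enumerate}
Both theorems are obtained in full, and no result of \citet{JH} or \citet{SS} is
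used in the proofs.

\subsection{Related work}

The closest arguments are those of \citet{SS}, for the covariance itself, and
\citet{JH}, for its derivatives. Both use the decomposition just described.
\citet{J26} adapts the latter argument to study shape-constrained posteriors.
For squared exponential and Mat\'ern kernels, \citet{ZL} obtain boundary errors
that decay exponentially in $L$, and \citet{BGR} give aliasing and truncation
bounds for equispaced Fourier features. Those results are much sharper for the
two kernel families. The theorem considered here applies to any kernel whose
weighted spectral density and its derivative are integrable.

Our proof also has older antecedents. The correspondence between quadrature
rules for the spectral integral and basis expansions of a process is used by
\citet{G21}. Expansions with separate frequencies for the sine and cosine parts
appear in \citet{DvZ}. Bounding a quadrature error by the mesh times the
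variation of the integrand is classical \citep[Part~II]{PS}. What we add is the
pairing of adjacent Dirichlet modes across a frequency cell, which lets one such
bound account for the whole discretization error. We have not seen this pairing
in earlier HSGP error analyses.

The tools in our proof of the construction theorem are all standard. The
differentiability lemma is Lo\`eve's criterion \citep{Loeve,CL}, which is also
familiar as a statement about feature maps \citep[Lemma~4.34]{SC}. Gaussian
Hilbert spaces are treated by \citet{Janson}, and \citet{EGR} study derivative
and integral operators in the parallel setting of reproducing kernels. For this
theorem we claim only a shorter arrangement of known ideas.

Section~\ref{sec:ensemble} states the construction theorem, and
Section~\ref{sec:spectral} states the approximation theorem and explains the
pairing. Section~\ref{sec:discussion} compares the arguments with the earlier
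ones. Complete proofs follow the references, in Section~\ref{sec:proofs}.

\section{Methods}

\paragraph{Notation.}
We largely keep the notation of \citet{JH}. Fix $I=[t_0,t_1]$ with $t_0<t_1$ and
an order $r\in\mathbb N$. For an integer $p$ and a function $x$ on $I$, put
\[
(\A^{[p]}x)(t)=
\begin{cases}
x^{(-p)}(t), & p\le0,\\[3pt]
\displaystyle\int_{t_0}^t\frac{(t-u)^{p-1}}{(p-1)!}\,x(u)\dd u, & p\ge1.
\end{cases}
\]
Derivatives at the endpoints are one-sided. When $x$ is a process, derivatives
and integrals are limits in $L^2(\mathbb P)$. A subscript $1$ or $2$ on
$\A^{[p]}$, or on the derivative $D$, selects an argument of a kernel. The class
$C^{r,r}(I^2)$ consists of the kernels $R$ for which $D_1^aD_2^bR$ exists and is
continuous whenever $0\le a,b\le r$. Constants count as normal random variables.

\subsection{The Ensemble as a Curve in Hilbert Space}\label{sec:ensemble}

The ensemble is generated by an anchor $f_0$ and a vector $\bk$ of integration
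constants. We combine the two hypotheses of \citet{JH} on these objects.

\begin{assumption}[Smooth anchor and independent constants]\label{ass:anchor}
The process $f_0$ is Gaussian, with mean $\mu\in C^r(I)$ and covariance
$C_\theta\in C^{r,r}(I^2)$. The vector
$\bk\sim N_r(\boldsymbol\mu_\kappa,\boldsymbol\Sigma_\kappa)$ is independent of
$f_0$.
\end{assumption}

Let $\bb_p(t)\in\mathbb R^r$ have $j$th entry $(t-t_0)^{p-j}/(p-j)!$ if $j\le p$,
and zero otherwise. Thus $\bb_p=\mathbf 0$ for $p\le0$, and
$\bb_p'=\bb_{p-1}$. For $1\le p\le r$, the vector $\bb_p(t_0)$ is the $p$th unit
vector. The levels of the ensemble are
\begin{equation}\label{eq:levels}
f_p(t)=(\A^{[p]}f_0)(t)+\bb_p(t)^\top\bk,\qquad -r\le p\le r.
\end{equation}

\begin{theorem}[Joint law of the ensemble]\label{thm:law}
Under Assumption~\ref{ass:anchor}, the processes \eqref{eq:levels} are well
defined and square-integrable, and the following statements hold.
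\begin{enumerate}[label=(\roman*)]
\item Any finitely many of the variables $f_p(t)$ are jointly Gaussian.
\item The mean-square derivative of $f_p$ is $f_{p-1}$ for $-r<p\le r$, and
$f_p(t_0)=\kappa_p$ for $1\le p\le r$.
\item Each $(\A^{[p]}f_0)(t)$ is uncorrelated with $\bk$, and for
$-r\le p,q\le r$,
\begin{align*}
\E f_p(t)&=(\A^{[p]}\mu)(t)+\bb_p(t)^\top\boldsymbol\mu_\kappa,\\
\Cov\bigl(f_p(s),f_q(t)\bigr)
&=(\A_1^{[p]}\A_2^{[q]}C_\theta)(s,t)
+\bb_p(s)^\top\boldsymbol\Sigma_\kappa\bb_q(t).
\end{align*}
\end{enumerate}
In particular, every level is centered if $\mu=0$ and
$\boldsymbol\mu_\kappa=\mathbf 0$.
\end{theorem}
\noindent\emph{The proof is in Section~\ref{sec:proofs}.}

\medskip
This is Theorem~1 of \citet{JH}, with its polynomial sums written as matrix
products. Their centered differential ensemble is, by definition, a centered
square-integrable family with property (ii). The proof uses the fact that
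expectation, and covariance with a fixed variable, are bounded linear
functionals on $L^2(\mathbb P)$. Such functionals commute with $\A^{[p]}$
whatever the sign of $p$.

\subsection{Spectral Approximation by Pairing Adjacent Modes}\label{sec:spectral}

Now let the anchor covariance be stationary with spectral density $S_\theta$.
That is, $S_\theta$ is even, nonnegative, and integrable, and
\begin{equation}\label{eq:fourier}
C_\theta(s,t)=\frac1\pi\int_0^\infty
S_\theta(\omega)\cos\bigl(\omega(s-t)\bigr)\dd\omega .
\end{equation}
For $L>0$, set $h=\pi/(2L)$. The Dirichlet eigenfunctions of $[-L,L]$ are
\begin{equation}\label{eq:modes}
\phi_{k,L}(t)=L^{-1/2}\sin\bigl(kh(t+L)\bigr)
=L^{-1/2}\sin\bigl(kht+k\pi/2\bigr),\qquad k\ge1,
\end{equation}
and the HSGP covariance with $K$ modes is
\[
\Ct(s,t)=\sum_{k=1}^K S_\theta(kh)\,\phi_{k,L}(s)\,\phi_{k,L}(t).
\]

The second expression in \eqref{eq:modes} is the key to the proof. Passing from
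mode $k-1$ to mode $k$ raises the frequency by $h$ and the phase by $\pi/2$. If
only the phase changed, the two modes would add up to a multiple of the
integrand in \eqref{eq:fourier}. We therefore hold the phases fixed and slide
both frequencies to a common point of $[(k-1)h,kh]$. The two slides together
traverse this cell exactly once. Differentiating in $s$ or $t$ preserves the
phase difference between the modes, so the argument works for every derivative
block.

\begin{assumption}[Integrable weighted spectrum]\label{ass:spectrum}
For the pair $(a,b)$ of nonnegative integers under consideration, the function
$g(\omega)=\omega^{a+b}S_\theta(\omega)$ is locally absolutely continuous on
$(0,\infty)$, and $g$ and $g'$ are integrable there.
\end{assumption}

\citet{JH} require $g$ to be bounded and differentiable with bounded derivative,
with $g$ and $g'$ integrable. Such a function is Lipschitz, so their hypothesis
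implies Assumption~\ref{ass:spectrum}.

\begin{theorem}[Uniform error of the derivative blocks]\label{thm:approx}
Let $I\subset[-\Lambda,\Lambda]$, and let Assumption~\ref{ass:spectrum} hold for
$(a,b)$. Define
\[
E_{a,b}=\frac12\int_0^\infty\bigl(|g'(\omega)|+\Lambda g(\omega)\bigr)\dd\omega .
\]
Then, for every $L>0$ and $K\in\mathbb N$,
\begin{equation}\label{eq:bound}
\sup_{s,t\in I}\bigl|D_1^aD_2^b(C_\theta-\Ct)(s,t)\bigr|
\le\frac{E_{a,b}}{L}
+\frac1\pi\int_{\pi K/(2L)}^\infty\omega^{a+b}S_\theta(\omega)\dd\omega .
\end{equation}
In particular, $D_1^aD_2^b\Ct\to D_1^aD_2^bC_\theta$ uniformly on $I^2$ when
$L\to\infty$ and $K/L\to\infty$.
\end{theorem}
\noindent\emph{The proof is in Section~\ref{sec:proofs}.}

\medskip
This contains both bounds and both convergence statements in Theorem~2 of
\citet{JH}, the anchor being the case $a=b=0$. Adding the two estimates in their
proof gives the constant
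\[
\int_0^\infty\bigl(|g'|+2\Lambda g\bigr)\dd\omega+\tfrac12\sup g,
\]
which exceeds $2E_{a,b}$ unless $g=0$.

As they observe, the integral levels follow by bounded integration. Write
$p_\pm=\max(\pm p,0)$. Since $\A^{[i]}$ has supremum norm at most
$(t_1-t_0)^i/i!$ for $i\ge0$, the error in the block
$\A_1^{[p]}\A_2^{[q]}C_\theta$ is at most $(t_1-t_0)^{p_++q_+}/(p_+!\,q_+!)$
times the left side of \eqref{eq:bound} for $(a,b)=(p_-,q_-)$.

The next result, which is not needed for the two theorems, shows that the short
argument does not waste a numerical factor.

\begin{proposition}[Optimal numerical factors]\label{prop:sharp}
Let $0\in I$ and $a=b=0$. If the factor $1/2$ in $E_{0,0}$, or the factor
$1/\pi$ in \eqref{eq:bound}, is replaced by a smaller number, then
\eqref{eq:bound} fails for some smooth $S_\theta$, some $L>\Lambda$, and some
$K$.
\end{proposition}
\noindent\emph{The proof is in Section~\ref{sec:proofs}.}

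\section{Discussion}\label{sec:discussion}

The earlier proof of the approximation theorem is elementary, but it treats two
different sums. After a product-to-sum expansion, it bounds a Riemann sum
through $|s-t|$. It then bounds an alternating sum through $|s+t|$, grouping its
terms and handling a leftover term when $K$ is odd. The present proof has one
sum and one local estimate, inequality \eqref{eq:cell}. Because the variation of
the integrand is counted once instead of twice, the constant improves as well.

For the construction theorem, the earlier proof cites the theory of mean-square
derivatives. It then establishes moment bounds, the chain of integrals, joint
Gaussianity, and four types of covariance block in turn. Here square
integrability and Gaussianity follow from membership in one closed subspace, and
every block follows from \eqref{eq:commute}. The same proof covers a jointly
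Gaussian but dependent pair $(f_0,\bk)$. With
$\gamma_j(s)=\Cov(f_0(s),\kappa_j)$, identity \eqref{eq:commute} gives the
additional covariances
$\Cov((\A^{[p]}f_0)(s),\kappa_j)=(\A^{[p]}\gamma_j)(s)$. The condition
$\gamma_j\in C^r(I)$, which \citet{JH} assume in their dependent extension,
holds automatically.

Our results concern one input dimension and fixed hyperparameters. The
optimality in Proposition~\ref{prop:sharp} is over the class of spectral
densities, and for a particular kernel the true error can be far smaller than
\eqref{eq:bound}. The bound therefore does not replace numerical calibration of
$K$ and $L$.

\appendix
\renewcommand{\thesection}{S}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Supplementary Material}

\subsection{Proofs}\label{sec:proofs}

\begin{lemma}[Lo\`eve's criterion]\label{lem:loeve}
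Let $x$ map $I$ into a real Hilbert space, and let $r\ge0$. If
$R(s,t)=\langle x(s),x(t)\rangle$ belongs to $C^{r,r}(I^2)$, then $x$ is $r$
times continuously differentiable in norm.
\end{lemma}

\begin{proof}
The case $r=0$ follows from $\|x(s)-x(t)\|^2=R(s,s)-2R(s,t)+R(t,t)$. For
$r\ge1$, put $\Delta_\varepsilon(s)=(x(s+\varepsilon)-x(s))/\varepsilon$. As
$\varepsilon,\eta\to0$,
\[
\langle\Delta_\varepsilon(s),\Delta_\eta(t)\rangle
=\int_0^1\!\!\int_0^1 D_1D_2R(s+\alpha\varepsilon,t+\beta\eta)\dd\alpha\dd\beta
\;\longrightarrow\; D_1D_2R(s,t).
\]
Taking $s=t$ and expanding the square gives
$\|\Delta_\varepsilon(s)-\Delta_\eta(s)\|^2\to0$. Hence $x'$ exists and
$\langle x'(s),x'(t)\rangle=D_1D_2R(s,t)$. This kernel belongs to
$C^{r-1,r-1}(I^2)$, and induction applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $\HH$ be the closed span in $L^2(\mathbb P)$ of the variables $f_0(t)$ and
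$\kappa_j$. Their finite linear combinations are normal by independence, and an
$L^2$ limit of normal variables is normal. Thus every element of $\HH$ is
normal. Since $\E[f_0(s)f_0(t)]=C_\theta(s,t)+\mu(s)\mu(t)$,
Lemma~\ref{lem:loeve} makes $f_0$ a $C^r$ curve in $\HH$. So
$X_p=\A^{[p]}f_0$ and $f_p$ are well defined and take values in $\HH$. As $\HH$
is a linear space, this proves (i).

A bounded linear functional $\ell$ on $\HH$ passes through limits of difference
quotients and of Riemann sums. Therefore
\begin{equation}\label{eq:commute}
\ell\circ X_p=\A^{[p]}(\ell\circ f_0),\qquad -r\le p\le r.
\end{equation}
For $p\le0$, the relation $X_p'=X_{p-1}$ is the definition. For $p\ge1$, $X_p$
is the $p$-fold iterated integral of $f_0$ from $t_0$, because Cauchy's formula
for repeated integration gives this after applying any $\ell$. So again
$X_p'=X_{p-1}$, and $X_p(t_0)=0$. Together with $\bb_p'=\bb_{p-1}$ and
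$\bb_p(t_0)^\top\bk=\kappa_p$, this proves (ii).

In \eqref{eq:commute}, the choice $\ell=\E$ gives $\E X_p=\A^{[p]}\mu$, and
$\ell=\Cov(\,\cdot\,,\kappa_j)$ gives $\Cov(X_p(s),\kappa_j)=0$. Applying
\eqref{eq:commute} in each argument of the covariance gives
\[
\Cov\bigl(X_p(s),X_q(t)\bigr)
=\A_1^{[p]}\Cov\bigl(f_0(s),X_q(t)\bigr)
=(\A_1^{[p]}\A_2^{[q]}C_\theta)(s,t).
\]
Now (iii) follows from \eqref{eq:levels} by bilinearity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Since $g$ and $g'$ are integrable, $g$ extends continuously to $0$ and tends to
zero at infinity. Fix $s,t\in I$, put $w=|g'|+\Lambda g$, and define, for
$k\ge0$,
\[
u_k(\omega)=g(\omega)\,
\sin\Bigl(\omega s+\frac{(k+a)\pi}{2}\Bigr)
\sin\Bigl(\omega t+\frac{(k+b)\pi}{2}\Bigr),
\qquad v_k=u_k(kh).
\]
The product rule and the inequality $|\cos x\sin y|+|\sin x\cos y|\le1$ give
$|u_k'|\le w$ almost everywhere. Lowering $k$ by one turns both sines into
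negative cosines, so
\[
u_{k-1}(\omega)+u_k(\omega)
=g(\omega)\cos\Bigl(\omega(s-t)+\frac{(a-b)\pi}{2}\Bigr)=:F(\omega)
\]
for every $k\ge1$. Differentiating \eqref{eq:fourier} and \eqref{eq:modes} gives
\begin{equation}\label{eq:two}
D_1^aD_2^bC_\theta(s,t)=\frac1\pi\int_0^\infty F,
\qquad
D_1^aD_2^b\Ct(s,t)=\frac{2h}{\pi}\sum_{k=1}^Kv_k,
\end{equation}
where differentiation under the integral is justified by
$\omega^jS_\theta\le S_\theta+g$ for $0\le j\le a+b$.

For $\omega\in[(k-1)h,kh]$, we have the cell inequality
\begin{equation}\label{eq:cell}
|F(\omega)-v_{k-1}-v_k|
\le\int_{(k-1)h}^{\omega}|u_{k-1}'|+\int_\omega^{kh}|u_k'|
\le\int_{(k-1)h}^{kh}w .
\end{equation}
Integrating over the cell and summing over $k=1,\ldots,K$ yields
\[
\Bigl|\int_0^{Kh}F-2h\sum_{k=1}^Kv_k\Bigr|
\le h\Bigl(|v_0|+\int_0^{Kh}w+|v_K|\Bigr)
\le h\int_0^\infty w .
\]
The last step uses $|v_K|\le g(Kh)\le\int_{Kh}^\infty|g'|$ and $v_0=0$. Indeed,
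the sines in $v_0$ vanish if $a=b=0$, and otherwise $g(0)=0$ because
$S_\theta=g/\omega^{a+b}$ is integrable near zero.

Finally, $|\int_{Kh}^\infty F|\le\int_{Kh}^\infty g$. Adding this, dividing by
$\pi$, and using \eqref{eq:two} and $h/\pi=1/(2L)$ proves \eqref{eq:bound}. Its
right side tends to zero when $L\to\infty$ and $K/L\to\infty$, because $g$ is
integrable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $s=t=0$, and fix $K$ and $L>\Lambda$. For $0<\varepsilon<h$, let
$S_\theta$ on $(0,\infty)$ be a smooth unimodal bump supported in
$[h-\varepsilon,h+\varepsilon]$ with maximum $S_\theta(h)=1$. Then
$\Ct(0,0)=1/L$, $\int_0^\infty|S_\theta'|=2$, and
$\int_0^\infty S_\theta\le2\varepsilon$. As $\varepsilon\to0$, the error at
$(0,0)$ tends to $1/L$, the tail tends to zero, and $E_{0,0}\to1$. So the factor
$1/2$ cannot be lowered.

Next fix $K$ and one such $S_\theta$, and let $L\to\infty$. Then $\Ct(0,0)$ and
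$E_{0,0}/L$ tend to zero. The error at $(0,0)$ and the tail term both tend to
$\pi^{-1}\int_0^\infty S_\theta>0$, so the factor $1/\pi$ cannot be lowered.
\end{proof}

\end{document}
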